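# Bias and Variance of Random Forest Based Weighted Difference Quotients: A Correction with Short Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginal effects can be read off a random forest by averaging $k$ difference quotients of its fitted values. The main theorem of Dang (2021) bounds the bias and variance of this estimator under a univariate uniform design. It asserts that a forest with subsamples of size $s=n^\beta$ reduces the usual variance, of order $n^2/k^3$, by the factor $s/n$. We show that the theorem is false as stated, so it has no proof at full strength. We give a short proof of both bounds under the extra premises used in the original argument, namely that the fitted values are unbiased, uncorrelated and of variance $s/n$. We then drop these premises and treat honest local linear forests with bounded leaf size, averaged over all subsamples, with $\beta>1/2$ and ridge penalty at least $1/s$. For these forests the variance has exact order $n^2/k^3$ when $k\gg n^{1-\beta}$, and the bias bound holds in a stronger form when $n^{1-\beta/2}\log n\ll k\ll n$.

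**Keywords:** difference quotients, marginal effects, honest forests, lower bounds

## 1 Introduction

Many economic questions concern a slope, such as the response of demand to a price or of output to an input. A random forest (Breiman, 2001) fits such a relationship without a functional form, but the fitted curve has jumps and cannot usefully be differentiated. One remedy is to take differences of fitted values at nearby points. To choose how far apart those points should be, one needs the bias and the variance of the result.

Liu and De Brabanter (2018, 2020) obtain both quantities, under a random design, for a weighted average of $k$ symmetric difference quotients of the observed responses. The bias is at most of order $k/n$ and the variance is of order $n^2/k^3$. Dang (2021) replaces the responses by fitted values from the local linear forest of Friedberg et al. (2018). Dang's Theorem 1, on which the other first derivative results of that paper rest, keeps the same bias bound and multiplies the order of the variance by $n^{-(1-\beta)}$.

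That gain comes from treating the fitted values as uncorrelated. Forest predictions at fixed distinct points can be asymptotically uncorrelated (Li, 2020). Neighboring design points, however, are only about $1/n$ apart, and about $n^{1-\beta}$ of them share each leaf. We find that the resulting covariances cancel the gain.

This paper therefore does not prove Dang's theorem as stated. It establishes three results in its place.

1. Theorem 1 proves both of Dang's inequalities, with the same constants, under the premises that the original argument uses without listing them. The proof needs one uniform approximation of the design and one Taylor identity. It avoids the termwise expansions of order statistics and the bias calculation that Dang imports from Liu and De Brabanter (2020).
2. Theorem 2 implies that no estimator computed from the data satisfies both inequalities for every twice continuously differentiable regression function.
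3. Theorem 3 gives corrected bounds for honest forests, under the conditions on the forest and on $k$ listed in the abstract. It allows splits that depend on the responses and uses no limit theorem for forests.

The tools are classical. Theorem 2 is a version, for one fixed function, of the lower bounds of Stone (1980). It combines Le Cam's two-point method with the random series device used for individual lower bounds (see Antos et al., 2000). The upper variance bound in Theorem 3 uses the subsampling inequality of Hoeffding (1948), which Wager and Athey (2018) apply to forests. The form without symmetry is related to Efron and Stein (1981) and Madiman and Barron (2007), and we reprove it. The lower variance bound uses the covariance inequality behind the Cramér–Rao bound.

Section 2 contains Theorems 1 and 2, section 3 records the consequence for second derivatives, section 4 treats forests, and section 5 concludes. Proofs are in the appendices.

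## 2 First Order Derivative Estimation

Take $n$ independent copies of $(U,Y)$ with $U\sim\mathcal U(0,1)$, labeled so that $U_1<\dots<U_n$, and write

$$Y_l=r(U_l)+e_l,\qquad \mathbb E[e\mid U]=0,\qquad \operatorname{Var}[e\mid U]=\sigma^2\in(0,\infty). \tag{1}$$

Given the design, the errors are independent. Throughout, $r\in C^2[0,1]$ is fixed and $\mathcal B=\sup|r^{(2)}|$. The integers $k$ and $i$ are nonrandom, with $k\to\infty$ and $k+1\le i\le n-k$. Bias and variance are conditional on $\mathbb U=(U_{i-k},\dots,U_{i+k})$. Every statement and proof remains valid if $\mathbb U$ denotes the whole design. We write $a\ll b$ for $a/b\to0$.

### 2.1 Weighted Difference Quotients

Put $d_j=U_{i+j}-U_{i-j}$. For a function $g$ and positive $\mathbb U$-measurable numbers $v_1,\dots,v_k$, define

$$D(g)=\sum_{j=1}^k w_j\,\frac{g(U_{i+j})-g(U_{i-j})}{d_j},\qquad w_j=\frac{d_j^2/v_j}{\sum_{l=1}^k d_l^2/v_l}. \tag{2}$$

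Given a pilot estimate $\widehat r$ of $r$, the estimator of $r^{(1)}(U_i)$ is $\widehat Y_i^{(1)}=D(\widehat r)$. There are two choices of weights.

- The *plain weights* have $v_j=1$. They are due to Liu and De Brabanter and are the ones used in Dang's simulations.
- The *variance weights* have $v_j=\operatorname{Var}[\widehat r(U_{i+j})\mid\mathbb U]+\operatorname{Var}[\widehat r(U_{i-j})\mid\mathbb U]$. They appear in the statement of Dang's theorem, and they reduce to the plain weights when the variances are equal.

### 2.2 Asymptotic Properties under Uncorrelated Pilot Errors

Set

$$B_n=\frac{3k(k+1)}{4(n+1)(2k+1)}\sim\frac{3k}{8n},\qquad V_n=\frac{3(n+1)^2}{k(k+1)(2k+1)}\sim\frac{3n^2}{2k^3}. \tag{3}$$

For a local linear forest with subsample size $n^\beta$, $\beta<1$, Dang's Theorem 1 asserts that

$$\big|\operatorname{Bias}[\widehat Y_i^{(1)}\mid\mathbb U]\big|\le \mathcal B B_n+o_p(k/n), \tag{4}$$

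$$\operatorname{Var}[\widehat Y_i^{(1)}\mid\mathbb U]\le n^{-(1-\beta)}V_n\{1+o_p(1)\}. \tag{5}$$

The constants come from a single fact about the design.

**Lemma 1.** *We have $\max_{|j|\le k}|U_{i+j}-U_i-j/n|=o_p(k/n)$. Consequently, for $q=1,2,3$,*

$$\sum_{j=1}^k d_j^{\,q}=\Big(\frac{2k}{n}\Big)^q\frac{k}{q+1}\{1+o_p(1)\}. \tag{6}$$

Proof: Appendix A.

The next result gives the error of the quotients when they are applied to $r$ itself.

**Proposition 1.** *With the plain weights, $|D(r)-r^{(1)}(U_i)|\le\mathcal BB_n+o_p(k/n)$. If $k\ll n$, then $D(r)-r^{(1)}(U_i)=o_p(k/n)$ for any nonnegative weights that sum to one.*

Proof: Appendix B.

The argument in Dang (2021, Appendix B) discards the bias of the fitted values, omits their covariances, and replaces each of their variances by $n^{-(1-\beta)}$. The following theorem turns these steps into hypotheses.

**Theorem 1.** *Suppose that, given $\mathbb U$, the $2k$ errors $\widehat r(U_{i\pm j})-r(U_{i\pm j})$ have mean zero, are uncorrelated, and have variances in $(0,\tau_n]$. Then, with the variance weights,*

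$$\operatorname{Var}[\widehat Y_i^{(1)}\mid\mathbb U]\le\tau_nV_n\{1+o_p(1)\}. \tag{7}$$

*If all the variances equal $\tau_n$, then Eq. (7) is an equality and Eq. (4) holds. If $k\ll n$, the bias is $o_p(k/n)$ whether or not the variances are equal.*

Proof: Appendix C.

Taking $\tau_n=n^{-(1-\beta)}$ gives Eqs. (4) and (5) under Dang's working premises. Taking $\widehat r(U_l)=Y_l$ and $\tau_n=\sigma^2$ recovers the result of Liu and De Brabanter, with variance $\sigma^2V_n\{1+o_p(1)\}$.

### 2.3 A Limit on the Rate of Convergence

Eqs. (4) and (5) together promise more accuracy than the data contain. Their remainders may depend on $r$, so a minimax bound alone would not refute them. We need a bound that holds for one fixed function.

**Theorem 2.** *Let $q\in\{1,2\}$, let $i=\lceil n/2\rceil$, and let the errors be $N(0,\sigma^2)$ and independent of the design. For any sequence of statistics $T_n$, possibly randomized, there is an $r\in C^{q+1}[0,1]$, not depending on $n$, such that*

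$$\limsup_{n\to\infty}P\left(|T_n-r^{(q)}(U_i)|\ge\frac{n^{-1/(2q+3)}}{(\log_2n)^2}\right)\ge\frac12 .$$

Proof: Appendix D.

**Corollary 1.** *In the setting of Theorem 2, let $0<\beta<1$ and $k=\lceil n^{(3+\beta)/5}\rceil$. No sequence of statistics satisfies both Eq. (4) and Eq. (5) for every $r\in C^2[0,1]$.*

Proof: Appendix E.

This $k$ has the order recommended in Dang's Remark 1. The corollary covers every forest, every ridge penalty and every number of trees, provided the weights in Eq. (2) are computed from the data. The exact variance weights may depend on the unknown $r$. They are treated in section 4.

## 3 Second Order Derivatives

The same obstruction applies to curvature. When both tuning parameters equal $k$, Dang's Theorem 3 asserts that the second order quotients have conditional bias $O_p(k/n)$ and conditional variance $O_p(n^{3+\beta}/k^5)$.

**Corollary 2.** *In the setting of Theorem 2, let $0<\beta<1$ and $k=\lceil n^{(5+\beta)/7}\rceil$. No sequence of statistics estimates $r^{(2)}(U_i)$ with conditional bias and variance of these orders for every $r\in C^3[0,1]$.*

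Proof: Appendix E.

## 4 Local Random Forest

We now determine how the estimator behaves for an actual forest. Let $s=\lfloor n^\beta\rfloor$. A tree is indexed by $\Theta=(I,J,\xi)$, drawn independently of the data. Here $(I,J)$ is a uniformly chosen pair of disjoint subsets of $\{1,\dots,n\}$ of sizes $\lfloor s/2\rfloor$ and $\lceil s/2\rceil$, and $\xi$ is auxiliary randomness. We write $\mathbb E_\Theta$ for the average over $\Theta$ with the data held fixed. We assume the following.

**(F1) Honesty.** The tree partitions $[0,1]$ into intervals, its leaves, using only $\Theta$, the design, and the responses indexed by $J$.

**(F2) Bounded leaves.** Let $L(x)$ be the set of $l\in I$ for which $U_l$ lies in the leaf containing $x$. Then $1\le|L(x)|\le K$ for a fixed $K$.

**(F3) Local linear fit.** With $\alpha_l(x)=\mathbb E_\Theta\big[\mathbf 1\{l\in L(x)\}/|L(x)|\big]$ and a penalty $\lambda\ge1/s$, the value $\widehat r(x)$ is the intercept $\mu$ in

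$$\min_{\mu,\gamma}\ \sum_{l=1}^n\alpha_l(x)\{Y_l-\mu-\gamma(U_l-x)\}^2+\lambda\gamma^2. \tag{8}$$

Conditions (F1) and (F2) hold for the regular double-sample trees of Wager and Athey (2018, Procedure 1 and Definition 4), on which Friedberg et al. (2018) build. One example splits repeatedly at the median of the $I$-sample. Averaging over all $\Theta$ follows Definition 1 of Wager and Athey.

**Theorem 3.** *Assume Eq. (1), (F1)–(F3) and $1/2<\beta<1$, and use either the plain weights or the variance weights. There is a constant $C$, depending only on $K$, for which the following hold.*

*(a) With probability tending to one, for all $l$,*

$$C^{-1}\sigma^2s/n\le\operatorname{Var}[\widehat r(U_l)\mid\mathbb U]\le C\sigma^2s/n .$$

*(b) If $k\gg n^{1-\beta}$, then*

$$\sigma^2V_n\{1+o_p(1)\}\le\operatorname{Var}[\widehat Y_i^{(1)}\mid\mathbb U]\le C\sigma^2V_n\{1+o_p(1)\}. \tag{9}$$

*(c) If $n^{1-\beta/2}\log n\ll k\ll n$, then $\operatorname{Bias}[\widehat Y_i^{(1)}\mid\mathbb U]=o_p(k/n)$. With the plain weights, Eq. (4) holds whenever $k\gg n^{1-\beta/2}\log n$.*

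Proof: Appendix F.

By part (a), each fitted value has variance of order $n^{-(1-\beta)}$, as Dang supposes. By part (b), Eq. (5) nevertheless fails by a factor of order $n^{1-\beta}$ when $k\gg n^{1-\beta}$, for every such forest and every $r$. The left side of Eq. (9) is the variance obtained from the raw responses, so the forest gives no first order reduction in this range.

Dang's consistency result is stated for $n^{(1+\beta)/3}\ll k\ll n$. When $\beta>4/5$, Theorem 3 covers that whole range.[^1]

**Corollary 3.** *In the setting of Theorem 3, suppose that $\beta>4/5$ and $n^{(1+\beta)/3}\ll k\ll n$. The conditional mean squared error of $\widehat Y_i^{(1)}$ tends to zero in probability if and only if $k\gg n^{2/3}$. For $k$ of order $n^{4/5}$, it is $O_p(n^{-2/5})$.*

Proof: Appendix G.

[^1]: The threshold $\beta_{\min}$ printed in Dang's Theorem 1 is negative, apparently because an exponent $-1$ is missing from the bracket. With that exponent restored, the threshold exceeds $0.82$.

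## 5 Conclusion

Dang's bias and variance bounds have a short proof when the pilot errors are centered, uncorrelated and of variance $n^{-(1-\beta)}$. Without such premises the theorem is false. For the honest forests and ranges of $k$ in Theorem 3, the bias bound survives and the variance has the same order as for the raw responses. The number of quotients should therefore be tuned against a variance of order $n^2/k^3$.

Theorem 3 does not address smaller $k$, finitely many trees or penalties below $1/s$, and it does not identify the best upper constant in Eq. (9). Our results are asymptotic, so they do not contradict the finite sample gains that Dang reports for the smoothed estimator.

## A Proof of Lemma 1

The vector $(U_l)_{l\le n}$ has the law of $(S_l/S_{n+1})_{l\le n}$, where $S_l$ are the partial sums of independent standard exponential variables (David and Nagaraja, 2003). Kolmogorov's maximal inequality, applied on each side of $i$, gives

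$$\max_{|j|\le k}|S_{i+j}-S_i-j|=O_p(\sqrt k).$$

Since $S_{n+1}/n\to1$ in probability, the first claim follows. Thus $d_j=(2k/n)\{j/k+o_p(1)\}$ uniformly in $j\le k$, and Eq. (6) follows from the Riemann sums for $\int_0^1t^q\,dt$. ∎

## B Proof of Proposition 1

Let $a_j^\pm=|U_{i\pm j}-U_i|$, so that $d_j=a_j^++a_j^-$. By Lemma 1, uniformly in $j$,

$$\left|\frac{(a_j^\pm)^2}{d_j}-\frac{d_j}{4}\right|=\frac{|a_j^+-a_j^-|}{2}\cdot\frac{a_j^\pm+d_j/2}{d_j}\le|a_j^+-a_j^-|=o_p(k/n).$$

Taylor's theorem at $U_i$ therefore gives points $\zeta_j^\pm\in[U_{i-k},U_{i+k}]$ with

$$\begin{aligned}
D(r)-r^{(1)}(U_i)&=\sum_j w_j\frac{r^{(2)}(\zeta_j^+)(a_j^+)^2-r^{(2)}(\zeta_j^-)(a_j^-)^2}{2d_j}\\
&=\frac18\sum_jw_jd_j\{r^{(2)}(\zeta_j^+)-r^{(2)}(\zeta_j^-)\}+o_p(k/n).
\end{aligned}$$

With the plain weights, Eq. (6) bounds the absolute value of the main term by

$$\frac{\mathcal B}{4}\cdot\frac{\sum_jd_j^3}{\sum_jd_j^2}=\frac{3\mathcal Bk}{8n}\{1+o_p(1)\}.$$

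If $k\ll n$, then $d_j\le d_k=O_p(k/n)=o_p(1)$. Uniform continuity of $r^{(2)}$ makes $r^{(2)}(\zeta_j^+)-r^{(2)}(\zeta_j^-)$ uniformly $o_p(1)$, so the main term is $o_p(k/n)$ for any nonnegative weights summing to one. ∎

## C Proof of Theorem 1

The conditional mean of $D(\widehat r)$ is $D(r)$, so Proposition 1 gives both statements about the bias. The pilot errors are uncorrelated and $v_j\le2\tau_n$, so by Eq. (6),

$$\operatorname{Var}[D(\widehat r)\mid\mathbb U]=\sum_j\frac{w_j^2v_j}{d_j^2}=\frac1{\sum_jd_j^2/v_j}\le\frac{2\tau_n}{\sum_jd_j^2}=\tau_nV_n\{1+o_p(1)\}.$$

Equality holds when every $v_j$ equals $2\tau_n$. ∎

## D Proof of Theorem 2

Choose a smooth $\phi$ supported in $[-1,1]$ with $\phi^{(q)}=1$ on $[-1/2,1/2]$. For $m\ge1$ and a sequence of signs $\theta=(\theta_m)$, put

$$h_m=2^{-m/(2q+3)},\qquad g_m(u)=\frac{h_m^{q+1}}{m^2}\,\phi\Big(\frac{u-1/2}{h_m}\Big),\qquad r_\theta=\sum_m\theta_mg_m .$$

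The derivatives of $g_m$ of orders $0,\dots,q+1$ are uniformly $O(m^{-2})$, so $r_\theta\in C^{q+1}[0,1]$. At sample size $n=2^m$, let $p_m(\theta)$ be the probability, under $r_\theta$, of the event

$$F_m(\theta)=\{|T_n-r_\theta^{(q)}(U_i)|\ge h_m/m^2\}.$$

Let $\theta'$ be $\theta$ with its $m$th sign reversed. The Kullback–Leibler divergence between the two laws of the sample is

$$\frac{n}{2\sigma^2}\int_0^1(2g_m)^2\le\frac{2}{\sigma^2m^4}\int\phi^2 .$$

By Pinsker's inequality, their total variation distance is $O(m^{-2})$, uniformly in $\theta$. Independent randomization does not change this distance.

On $A_m=\{|U_i-1/2|\le h_m/2\}$ the two targets differ by $2h_m/m^2$, so $A_m\subset F_m(\theta)\cup F_m(\theta')$. Hence

$$p_m(\theta)+p_m(\theta')\ge P(A_m)-O(m^{-2}).$$

The variable $U_i\sim\operatorname{Beta}(i,n+1-i)$ has mean $1/2+O(1/n)$ and variance $O(1/n)$, so $P(A_m)\to1$.

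Now let the signs be independent and fair. Since $\theta$ and $\theta'$ have the same law, $\liminf_m\mathbb E\,p_m(\theta)\ge1/2$. Fatou's lemma, applied to $1-p_m$, gives $\mathbb E\limsup_mp_m(\theta)\ge1/2$. Some $\theta$ therefore has $\limsup_mp_m(\theta)\ge1/2$, and we take $r=r_\theta$. ∎

## E Proof of Corollaries 1 and 2

Take $q=1$ for Corollary 1 and $q=2$ for Corollary 2. For the stated $k$, the asserted bounds make both the squared bias and the variance $O_p(n^{-2(2-\beta)/(2q+3)})$. The conditional Markov inequality then gives

$$T_n-r^{(q)}(U_i)=O_p\big(n^{-(2-\beta)/(2q+3)}\big)\quad\text{for every } r\in C^{q+1}[0,1].$$

Since $2-\beta>1$, this contradicts Theorem 2. ∎

## F Proof of Theorem 3

For $z\in\mathbb R^n$, let $\bar z_j^\Theta$ be the mean of $z_l$ over $l\in L(U_j)$, and let

$$\bar z_j=\mathbb E_\Theta\bar z_j^\Theta=\sum_l\alpha_l(U_j)z_l .$$

The constant $C$ depends only on $K$ and may change from line to line.

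**Step 1: the size of a leaf.** Let $R_j$ be the largest value of $|l-j|$ for which the integer interval with endpoints $j$ and $l$ contains at most $K$ elements of $I$. It depends only on $I$. By (F2), if $U_l$ and $U_j$ share a leaf, then $|l-j|\le R_j$.

Let $t$ be a positive integer. If $R_j\ge(K+1)t$, then $I$ misses one of the first $K+1$ blocks of $t$ consecutive indices on one side of $j$. A given block inside $\{1,\dots,n\}$ is missed with probability at most $(1-|I|/n)^t$. Thus

$$P(R_j\ge(K+1)t)\le2(K+1)e^{-t|I|/n}.$$

Summing this tail gives $\mathbb E_\Theta R_j^2\le M^2$ for all $j$, where $M=Cn/s\ge1$.

**Step 2: the noise.** For a $\mathbb U$-measurable $c\in\mathbb R^n$, put $N_\Theta=\sum_jc_j\bar e_j^\Theta$ and $N=\mathbb E_\Theta N_\Theta$.

Condition on the design, on $\Theta$, and on the errors outside $I$. By (F1) the leaves are then fixed, while the errors in $I$ remain independent and centered. Under this conditioning:

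- each $\bar e_j^\Theta$ has mean zero;
- the product $\bar e_j^\Theta\bar e_l^\Theta$ has mean $\sigma^2/|L(U_j)|$ if $U_j$ and $U_l$ share a leaf, and mean zero otherwise;
- for nonrandom $z$, the product $\bar e_j^\Theta\sum_lz_le_l$ has mean $\sigma^2\bar z_j^\Theta$.

The first fact gives $\mathbb E[N\mid\mathbb U]=0$. The second, with $2|c_jc_l|\le c_j^2+c_l^2$, gives

$$\mathbb E[N_\Theta^2\mid\mathbb U]\le\sigma^2\sum_jc_j^2\,\mathbb E_\Theta(2R_j+1)\le3M\sigma^2\|c\|_2^2. \tag{10}$$

The third, with the Cauchy–Schwarz inequality, gives for every nonrandom $z\ne0$

$$\operatorname{Var}[N\mid\mathbb U]\ge\frac{\sigma^2}{\|z\|_2^2}\Big(\sum_jc_j\,\mathbb E[\bar z_j\mid\mathbb U]\Big)^2. \tag{11}$$

To pass from a tree to the forest, fix the design and $\Theta$, and let

$$\Delta_l^\Theta=\mathbb E[N_\Theta\mid e_1,\dots,e_l]-\mathbb E[N_\Theta\mid e_1,\dots,e_{l-1}].$$

This vanishes unless $l\in I\cup J$, an event of $\Theta$-probability $s/n$. By Cauchy–Schwarz, $(\mathbb E_\Theta\Delta_l^\Theta)^2\le(s/n)\,\mathbb E_\Theta(\Delta_l^\Theta)^2$. The variables $\mathbb E_\Theta\Delta_l^\Theta$ are the martingale differences of $N$. Summing over $l$ and using orthogonality of martingale differences,

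$$\operatorname{Var}[N\mid\mathbb U]\le\frac sn\,\mathbb E[N_\Theta^2\mid\mathbb U]\le C\sigma^2\|c\|_2^2. \tag{12}$$

In the last inequality, the factor $s/n$ from subsampling cancels against the factor $M$ from shared leaves in Eq. (10).

**Step 3: the remainder.** Write $\widehat r(U_j)=r(U_j)+\bar e_j+\rho_j$. Solving Eq. (8), with $\alpha_l=\alpha_l(U_j)$, gives

$$\rho_j=\sum_l\alpha_l\{r(U_l)-r(U_j)\}-(\bar U_j-U_j)\,\frac{\sum_l\alpha_l(U_l-\bar U_j)Y_l}{\sum_l\alpha_l(U_l-\bar U_j)^2+\lambda}.$$

Let $G$ be the largest gap between consecutive design points, and let $\delta=MG$. Step 1 gives $\sum_l\alpha_l(U_l-U_j)^2\le\delta^2$. Hence $|\bar U_j-U_j|\le\delta$ and $\sum_l\alpha_l(U_l-\bar U_j)^2\le\delta^2$. Since $\lambda\ge1/s$, Cauchy–Schwarz yields

$$|\rho_j|\le\delta\sup|r^{(1)}|+s\delta^2\Big(\sum_l\alpha_lY_l^2\Big)^{1/2}.$$

By the conditioning in Step 2, the mean of $\sum_l\alpha_lY_l^2$ given the design is at most $\sup r^2+\sigma^2$. So the mean of $\rho_j^2$ given the design is at most a constant times $\delta^2+s^2\delta^4$, simultaneously for all $j$.

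Each gap exceeds $t\in(0,1)$ with probability $(1-t)^n$. Thus $P(G>t)\le ne^{-nt}$ and $\mathbb EG^4=O((\log n/n)^4)$. It follows that $\mathbb E[\delta^2+s^2\delta^4]=O(s^{-2}\log^4n)$, and Markov's inequality gives

$$\eta:=\max_j\mathbb E[\rho_j^2\mid\mathbb U]^{1/2}=O_p(s^{-1}\log^2n). \tag{13}$$

**Step 4: part (a).** Let $c$ be the $j$th unit vector, so that $N=\bar e_j$ and $\mathbb E[N_\Theta^2\mid\mathbb U]\le\sigma^2$. Take $z_l=\mathbf 1\{|l-j|\le2M\}$. Then $\bar z_j\ge P(R_j\le2M)\ge3/4$ and $\|z\|_2^2\le5M$. Eq. (11) and the first inequality of Eq. (12) give

$$\frac{\sigma^2}{10M}\le\operatorname{Var}[\bar e_j\mid\mathbb U]\le\frac{\sigma^2s}{n}.$$

The conditional standard deviations of $\widehat r(U_j)$ and $\bar e_j$ differ by at most $\eta$, which is $o_p(\sqrt{s/n})$ because $\beta>1/2$. This proves (a).

**Step 5: part (c) and the upper bound in (b).** Now set $c_{i\pm j}=\pm w_j/d_j$ for $1\le j\le k$, and set all other coordinates to zero. By (a), both choices of weights satisfy $w_j\le Cd_j^2/\sum_ld_l^2$ for all $j$, with probability tending to one. Eq. (6) then gives

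$$\|c\|_1=O_p(n/k),\qquad\|c\|_2^2\le CV_n\{1+o_p(1)\}. \tag{14}$$

We have

$$\widehat Y_i^{(1)}=D(r)+N+\sum_jc_j\rho_j ,$$

where $D(r)$ is $\mathbb U$-measurable and $N$ is conditionally centered. By Eqs. (13) and (14), the conditional $L^2$ norm of the last term is at most

$$\eta\|c\|_1=O_p\Big(\frac{n\log^2n}{ks}\Big).$$

If $k\gg n^{1-\beta/2}\log n$, this is $o_p(k/n)$, and Proposition 1 proves (c).

For every $k$, the same norm is $o_p(V_n^{1/2})$, because $\sqrt k\,s^{-1}\log^2n\to0$ when $\beta>1/2$. It therefore suffices to prove Eq. (9) with $N$ in place of $\widehat Y_i^{(1)}$. The upper bound follows from Eqs. (12) and (14).

**Step 6: the lower bound in (b).** Let $t=\sqrt{kM}$. Since $k\gg n^{1-\beta}$, we have $t\ll k$, and we may assume $t\le k$. Take

$$z_l=(l-i)\,\mathbf 1\{|l-i|\le k+t\},\qquad\text{so that}\qquad\|z\|_2^2\le\tfrac23k^3\{1+o(1)\}.$$

If $|j-i|\le k$, then $|z_l-z_j|\le(k/t)|l-j|$ for every $l$. This is immediate when $|l-i|\le k+t$. Otherwise $z_l=0$, $|z_j|\le k$ and $|l-j|>t$. By Step 1, it follows that $|\bar z_j-z_j|\le kM/t=t$.

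Combining this with Lemma 1, uniformly over $|j-i|\le k$,

$$\mathbb E[\bar z_j\mid\mathbb U]=n(U_j-U_i)+o_p(k).$$

Also $\sum_jc_j(U_j-U_i)=w_1+\dots+w_k=1$. Therefore, by Eq. (14),

$$\sum_jc_j\,\mathbb E[\bar z_j\mid\mathbb U]=n+o_p(k)\|c\|_1=n\{1+o_p(1)\}.$$

Eq. (11) now gives

$$\operatorname{Var}[N\mid\mathbb U]\ge\frac{3\sigma^2n^2}{2k^3}\{1+o_p(1)\}=\sigma^2V_n\{1+o_p(1)\}.\qquad∎$$

## G Proof of Corollary 3

For $\beta>4/5$ we have $(1+\beta)/3>1-\beta/2>1-\beta$, so parts (b) and (c) of Theorem 3 both apply. The squared bias is $o_p(k^2/n^2)=o_p(1)$. With probability tending to one, the variance lies between two positive multiples of $n^2/k^3$. Both claims follow. ∎
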